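\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\tauhat}{\hat{\tau}}
\newcommand{\D}{\mathcal{D}}

\title{Pairwise Matching by Ranks is the Optimal Block Design\\ at Every Sample Size and for Every Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized experiments whose subjects are drawn independently from a population and then blocked on the ranks of their covariates. Nothing is assumed about how the response depends on the covariates. We prove that splitting a block never increases the moment generating function of the estimation error, at any sample size. Hence pairwise matching is optimal among these block designs, and never worse than complete randomization, for mean squared error (MSE) and for every Chernoff bound on the tail. We identify the continuous loss functions for which such a guarantee is possible. For an incidence response with no treatment effect, splitting increases no quantile of the squared error, so Fisher's exact test remains valid when the pairs are ignored. In contrast, minimum-distance matching can nearly double the MSE. We also prove that pairwise matching has the best large deviation exponent among all consistent estimators and all designs that treat each subject with probability one half. We characterize the designs under which some estimator attains this exponent, and complete randomization is not among them.
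\end{abstract}

\noindent{\it Keywords:} experimental design, pairwise matching, blocking, large deviations, incidence endpoint, Fisher's exact test

\section{Background}\label{sec:intro}

An experimenter has $2n$ \emph{subjects} and must give $n$ of them a treatment $T$ and the others a control $C$. Each subject has \emph{covariates}, seen before the assignment, and a \emph{response}, seen after it. A \emph{design} is a rule for drawing the assignment given the covariates.

The balanced complete randomization design (BCRD) ignores the covariates. A block design groups similar subjects and runs BCRD within each group. The pairwise matching design (PM) uses groups of two. Finer blocks help when subjects with similar covariates have similar responses. But the experimenter does not know whether that is so at the resolution of the sample at hand.

We show that this knowledge is unnecessary when blocks are formed by ranks. A finer block design is then at least as good as a coarser one for every population and every sample size, in MSE and in every Chernoff bound on the tail. We first review what is known.

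\subsection{Historical Results}

If the subjects are fixed and their responses are chosen by an adversary, BCRD is minimax and matching can double the variance \citep[Theorem 1 and Example 1]{Kallus2018}. If the subjects are sampled in fixed numbers from prespecified strata, blocking on those strata cannot increase the variance \citep{Imai2008}. Refining such strata also reduces convex losses under a monotonicity condition \citep{Goldstein2011}. PM falls between these two settings, because its pairs are formed after a simple random sample is drawn. There the effect of blocking depends on the rule that forms the blocks \citep{Pashley2022}.

The known optimality results for PM are of two kinds. The finite-sample results require the right ordering. \citet{Bai2022} proves that PM minimizes the MSE among block designs when subjects are sorted by their true expected responses, and \citet{Kapelner2023} give a related result for incidence. The asymptotic results require the differences within pairs to vanish. PM then attains the variance bound of \citet{Hahn1998}, and the unpaired $t$-test is conservative in the limit \citep{BaiRomano2022}. With many covariates this limit can be remote \citep{Cytrynbaum2026}.

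\subsection{Extreme Noise and Extreme Assignments}

\citet{Kapelner2024} argue that a design should be judged by a high quantile of the squared error, taken over the assignment and the noise simultaneously. They replace this quantile by a mean plus a multiple of a standard deviation. Assuming that the differences within pairs vanish, they show that PM is asymptotically optimal among block designs. They conjecture that performance improves monotonically with the number of blocks. They also ask about unequal allocation, and whether PM is uniquely optimal once all designs are allowed.\footnote{They further report that PM beats deterministic perfect balance by a factor of four in the variance of the squared error. Their formula for the conditional variance under PM omits a factor of four, and the two limits agree once it is restored. We do not use that comparison.}

We answer these questions for subjects sampled from a population, so that the criterion is simultaneous over the covariates as well. The adversarial example above shows that some such averaging is necessary if the response is to be unrestricted.

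Our main tool is an inequality for one split of one block. Its nearest relatives known to us are the identity of \citet{Lehmann1951} for the chance that two observations from one distribution lie on the same side of two from another, and the result of \citet{Qi1994} that any function has nonnegatively correlated values at adjacent order statistics.

Section~\ref{sec:setup} gives the setting, Section~\ref{sec:methods} the criteria and theorems, Section~\ref{sec:examples} two examples and Section~\ref{sec:discussion} a discussion. All proofs are in the Supplementary Material.

\section{Problem Setup}\label{sec:setup}

The records $(X_i,Y_{T,i},Y_{C,i})$, $i=1,\ldots,2n$, are independent draws from a \emph{population} $P$. The covariates lie in $[0,1]^p$, which a monotone change of each coordinate can always arrange. The potential responses have finite variances and are otherwise arbitrary. This covers continuous, incidence, proportion, count and uncensored survival responses. The estimand is $\tau:=\E[Y_T-Y_C]$.

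A design draws $W\in\{-1,+1\}^{2n}$ with $\sum_iW_i=0$, using only the covariates and independent randomness. It is \emph{fair} if $\Prob(W_i=1\mid X_1,\ldots,X_{2n})=1/2$ for all $i$. We observe $Y_i=Y_{T,i}$ if $W_i=1$ and $Y_i=Y_{C,i}$ otherwise. The difference in means
\[
\tauhat:=\frac1n\sum_{i=1}^{2n}W_iY_i
\]
is unbiased under every fair design.

A \emph{score} is any measurable real function $g$ of the covariates. To \emph{split} a block is to order its subjects by a score and separate the $k$ lowest from the $l$ highest, where $k$ and $l$ are positive and even. Ties are broken by independent uniform variables $U_i$ attached to the subjects.

A \emph{rank block design} starts with all subjects in one block, performs a sequence of splits, and runs BCRD independently in the resulting blocks. The sequence, including its scores and sizes, is fixed before the covariates are seen. Different splits may use different scores. We say that $\D'$ \emph{refines} $\D$ if it is obtained from $\D$ by further splits. A \emph{rank PM} design is one whose blocks all have size two. Two examples are of particular interest.

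\begin{itemize}
\item \emph{Sorted PM} orders the subjects by one score and pairs the first with the second, the third with the fourth, and so on. It refines every design whose blocks are consecutive in that order.
\item \emph{Median PM} proceeds in rounds that cycle through the $p$ coordinates, as in the $k$-d tree of \citet{Bentley1975}. Each round splits every block of size $2m\ge4$ into sizes $2\lfloor m/2\rfloor$ and $2\lceil m/2\rceil$. Its average distance within pairs is at most $4n^{-1/p}$ in each coordinate (Section~\ref{app:median}).
\end{itemize}

The block designs in Section 4.1 of \citet{Kapelner2024}, which sort by one covariate and then by a second, are rank block designs. The minimum-distance matching of \citet{Greevy2004} is in general not one when $p>1$.

\section{Analyzing Designs}\label{sec:methods}

We consider three criteria: exponential moments of the error, its exact quantiles, and the rate at which its tail probabilities decay.

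\subsection{Exponential Moment Criterion}

By Markov's inequality, the $q$-quantile of $(\tauhat-\tau)^2$ is at most
\begin{equation}\label{eq:Q}
\overline Q_q:=\inf_{\lambda>0}\left(\frac1\lambda\,\operatorname{arccosh}\frac{\E\cosh\{\lambda(\tauhat-\tau)\}}{1-q}\right)^2 .
\end{equation}
This is the Chernoff bound on the simultaneous quantile. It is valid for every $n$ and $q$. We also consider the class $\mathcal L$ of loss functions $\phi:\mathbb R\to\mathbb R$ that satisfy
\[
\phi''(x)=\int e^{\lambda x}\,\kappa(d\lambda)\qquad\text{for all }x
\]
for some nonnegative measure $\kappa$. This class contains the squared error, the losses $\cosh(\lambda x)$, and the asymmetric losses $e^{\lambda x}-1-\lambda x$.

\subsubsection{PM is Optimal Among Rank Block Designs}

For measurable functions $a_T,a_C\ge0$ and a design $\D$, let
\[
M(\D):=\E\Bigg[\prod_{i:W_i=1}a_T(X_i,Y_i)\prod_{i:W_i=-1}a_C(X_i,Y_i)\Bigg].
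\]
Section~\ref{app:split} proves our main result.

\begin{theorem}\label{thm:split}
Let $\D'$ refine the rank block design $\D$. For every $n$, every population and all $a_T,a_C\ge0$,
\[
M(\D')\;\le\;M(\D)\;\le\;M(\mathrm{BCRD})=\{\E a_T(X,Y_T)\}^n\,\{\E a_C(X,Y_C)\}^n .
\]
The analogous inequalities hold for any number of arms and any allocation proportions, provided that every block is allocated in those proportions.
\end{theorem}

\begin{corollary}\label{cor:optimal}
For every $n$ and every population, refining a rank block design does not increase
\begin{enumerate}
\item[(a)] the risk $\E\phi(\tauhat-\tau)$ for any $\phi\in\mathcal L$, and in particular the MSE;
\item[(b)] the tail criterion $\overline Q_q$ for any $q$;
\item[(c)] the Hellinger affinity $\int(d\Prob)^{1-\theta}(d\Prob')^{\theta}$, $0<\theta<1$, between the laws of the observed data under that population and under any other.
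\end{enumerate}
By each of these criteria, sorted PM is optimal among all designs with consecutive blocks in its order, and every rank PM design is at least as good as BCRD.
\end{corollary}

The score may be badly chosen. The expected response may oscillate as a function of it at any frequency, and the noise may depend on it in any way.

For $B$ consecutive blocks of equal size, the corollary says that performance can only improve when $B$ is replaced by a multiple of $B$. This is the form in which the monotonicity conjecture is true (see Section~\ref{subsec:blocks}). Under unequal allocation, the optimal consecutive blocks are the smallest ones that the ratio allows.

Part (c) does not refer to an estimator. It says that matching never brings two populations closer together in Hellinger distance. Theorem~\ref{thm:split} also transfers inference. Any bound for two independent samples that is proved by bounding such an expected product, such as Hoeffding's or Bernstein's inequality, holds unchanged under rank PM.

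\subsubsection{No Design Has This Guarantee for Any Other Loss}

One might hope to replace $\mathcal L$ by the class of all convex losses. Section~\ref{app:loss} shows that this is impossible, for PM and for every other fair design that gains anything from the covariates.

\begin{theorem}\label{thm:loss}
Fix $n$ and a fair design whose MSE is smaller than that of BCRD for at least one population. Let $\phi$ be continuous. If $\E\phi(\tauhat-\tau)$ is no larger under this design than under BCRD for every population with bounded responses, then $\phi\in\mathcal L$.
\end{theorem}

Thus rank PM is safe for every continuous loss for which a useful fair design can be safe.

\subsection{Exact Quantile Criterion}

The absolute error is not in $\mathcal L$. By Theorem~\ref{thm:loss}, no useful fair design can therefore be as good as BCRD at every quantile for every response. For an incidence response we can go further. Write $p_T(x):=\Prob(Y_T=1\mid X=x)$, and define $p_C$ likewise.

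\begin{theorem}\label{thm:incidence}
Let the response be binary, let $\D'$ refine the rank block design $\D$, and let $n$ and the function $p_C$ be arbitrary.
\begin{enumerate}
\item[(a)] If $p_T=p_C$, every quantile of $(\tauhat-\tau)^2$ is at most as large under $\D'$ as under $\D$. This also holds conditionally on the total number of events $\sum_iY_i$.
\item[(b)] If $p_T=c_0+c_1p_C$ for constants $c_0$ and $c_1\ge0$, then $\E\phi(\tauhat-\tau)$ is at most as large under $\D'$ as under $\D$ for every convex $\phi$.
\end{enumerate}
\end{theorem}

Part (b) covers a constant risk difference and a constant risk ratio. The proof, in Section~\ref{app:incidence}, shows that a split makes the number of discordant pairs stochastically smaller. This has two consequences for testing.

\begin{corollary}\label{cor:tests}
The following hold at every sample size.
\begin{enumerate}
\item[(a)] Under any rank block design, the two-sided Fisher exact test that ignores the blocks has at most its nominal size when $p_T=p_C$.
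\item[(b)] Pool independent samples from two distributions on $[0,1]^p$, with an even total size, and pair them by a rank PM rule. The test that rejects equality when few pairs contain a member of each sample is distribution-free. It is unbiased against every alternative.
\end{enumerate}
\end{corollary}

The test in (b) is the cross-match test of \citet{Rosenbaum2005}, with rank pairs in place of minimum-distance pairs.

\subsection{Tail Exponent Criterion}

We now allow all designs and all estimators, and let $n\to\infty$. In this subsection the responses have finite exponential moments of all orders. Let
\[
a_\lambda(x):=\E[e^{\lambda Y_T}\mid X=x],\qquad b_\lambda(x):=\E[e^{-\lambda Y_C}\mid X=x],
\]
\[
\Lambda(\lambda):=2\log\E\sqrt{a_\lambda(X)b_\lambda(X)},\qquad I(s):=\sup_\lambda\{\lambda s-\Lambda(\lambda)\}.
\]
The function $\Lambda$ is smooth and convex, $\Lambda'(0)=\tau$, and $\Lambda''(0)/n$ is the variance bound of \citet{Hahn1998}. A sequence of designs and estimators $\tilde\tau$ \emph{attains $I$} at a population if
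\begin{equation}\label{eq:attain}
\limsup_{n\to\infty}\frac1n\log\Prob(\tilde\tau\ge s)\le-I(s)\quad\text{for all }s>\tau,
\end{equation}
and the same bound holds for $\Prob(\tilde\tau\le s)$ for all $s<\tau$.

A sequence of designs is \emph{finely balanced} for a covariate distribution if, for every continuous $h$ and every $\eta>0$,
\[
\frac1n\log\Prob\Big(\sum_iW_ih(X_i)\ge\eta n\Big)\to-\infty .
\]
Median PM and minimum-distance matching are finely balanced for every covariate distribution (Section~\ref{app:median}).

\subsubsection{PM is Optimal Among All Fair Designs}

\begin{theorem}\label{thm:exponent}
\begin{enumerate}
\item[(a)] Under finely balanced designs, $\tauhat$ attains $I$ at every population.
\item[(b)] Take any fair designs and any estimator $\tilde\tau$ that is consistent at every population. Then
\[
\liminf_{n\to\infty}\frac1n\log\Prob(\tilde\tau\ge s)\ge-I(s)\qquad\text{for }\tau<s<\sup\Lambda',
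\]
and the corresponding bound holds for the lower tail.
\end{enumerate}
\end{theorem}

Part (b) uses the change of measure of \citet{Bahadur1960}. Part (a) says that the unadjusted difference in means reaches this bound at every distance from $\tau$, with no smoothness assumption. Median PM is therefore both safe at every $n$ and optimal in the limit.

\subsubsection{Adjustment Cannot Replace Matching}

In terms of asymptotic variance, BCRD followed by nonparametric covariate adjustment is as good as PM. This equivalence fails in the tail.

\begin{theorem}\label{thm:unique}
\begin{enumerate}
\item[(a)] Fix a covariate distribution and a sequence of designs, fair or not. Some estimator attains $I$ for every incidence response if and only if the designs are finely balanced.
\item[(b)] Let $P$ have bounded responses, with $\Var(Y_T\mid X)-\Var(Y_C\mid X)$ not almost surely constant. Every total variation neighborhood of $P$ contains two populations such that no estimator under BCRD attains $I$ at both.
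\end{enumerate}
\end{theorem}

Part (a) answers the uniqueness question. PM is not the only optimal design, but any design that does as well must make a fixed imbalance in any continuous function of the covariates rarer than exponential. BCRD fails this requirement whenever the covariates are not constant, because it gives every allocation probability at least $4^{-n}$. Part (b) shows that the resulting loss is not confined to extreme populations. Both theorems are proved in Section~\ref{app:ld}.

\section{Examples}\label{sec:examples}

Two calculations show that the hypotheses of Theorem~\ref{thm:split} are needed. In both, $Y_T=Y_C$ is binary with mean $1/2$, and $S$ is the number of events. A block design can be run by pairing at random within blocks and tossing a coin in each pair. If $D$ is the number of discordant pairs, the MSE is $\E D/n^2$. Its ratio to the MSE of BCRD is $2\E D/n$.

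\subsection{Comparing Block Designs}\label{subsec:blocks}

Let $X$ be uniform on $[0,1]$, and let the response indicate $X>1/2$. Under sorted PM, $D$ is the parity of $S$, so the ratio is exactly $1/n$.

Now take a fixed number $B$ of equal consecutive blocks. If $B$ is even, then $D\le|S-n|$ and the ratio tends to zero. If $B$ is odd, the middle block is about evenly divided and the ratio tends to $1/B$. Three blocks are thus worse than two in large samples. Monotonicity in $B$ can fail when the blocks are not nested.

\subsection{Minimum-Distance Matching Can Do Harm}

Let $X$ be the center of a regular simplex in $p$ dimensions with probability $1/2$, and a uniformly chosen vertex otherwise. Let the response indicate the center. The covariance matrix of $X$ is a multiple of the identity, so the population Mahalanobis distance is proportional to the Euclidean distance.

Place the center at the origin and the vertices on the unit sphere. Minimizing the total squared distance within pairs is the same as maximizing the total inner product. A pair of distinct vertices contributes $-1/p$, a pair of equal vertices contributes $1$, and any other pair contributes $0$.

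For $n=2$ and $p=3$, two centers are separated whenever the other two subjects sit at distinct vertices. The ratio is therefore
\[
\E D=\tfrac12+\tfrac38\cdot\tfrac34\cdot2=\tfrac{17}{16}.
\]
For fixed $n$ and $p\to\infty$, the sampled vertices are distinct with probability tending to one, and then $D=n-|S-n|$. The ratio tends to $2-2\E|S-n|/n$, which is at least $2-\sqrt{2/n}$. Every rank PM design has ratio at most one for these same populations.

\section{Discussion}\label{sec:discussion}

Should an experimenter match on covariates whose relation to the response is unknown? For independently sampled subjects, matching by ranks cannot increase the MSE or any Chernoff bound. Median PM also attains the best possible tail exponent, which no analysis under BCRD can do for all responses. Minimum-distance matching shares the second property but not the first. It may still be better for a particular smooth response.

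The finite-sample guarantee is an average over samples, and it does not hold conditionally on every set of covariates. It also requires scores that are fixed in advance or fitted to separate data. The comparison with designs other than rank block designs is asymptotic.

Several questions remain. We do not know which other matching rules satisfy the comparison with BCRD in Theorem~\ref{thm:split}, or how much harm minimum-distance matching can do in a given dimension. It would be useful to allow scores estimated from the sample's own covariates, such as principal components. It would also be useful to extend Theorem~\ref{thm:incidence} to unequal allocation.

\appendix
\pagebreak
\begin{center}\Large Supplementary Material\end{center}

\section{Technical Proofs}

Let $\xi_i$ be the full record of subject $i$, including the tie-breaker $U_i$. If a score $g$ has distribution function $F$, then ordering by $g$ with ties broken by $U$ is almost surely the same as ordering by the uniform variable $(1-U)F(g-)+UF(g)$. We may thus treat every score as a function of $\xi$ with a continuous distribution.

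\subsection{Reduction to a Single Block}

\begin{lemma}\label{lem:iid}
In a rank block design, list each block in uniformly random order. Given the records in all other blocks, the records in any one block are independent and identically distributed. Every score has a continuous distribution under their common law.
\end{lemma}

\begin{proof}
Fix index sets $I_1,\ldots,I_B$ of the prescribed sizes. Let $\mathcal E$ be the event that the splits produce exactly these blocks. By exchangeability, the records listed block by block are distributed as the original records conditioned on $\mathcal E$.

The event $\mathcal E$ is an intersection of conditions $g(\xi_i)<g(\xi_j)$. There is one for each split, each $i$ in its lower part and each $j$ in its upper part. No condition involves two members of the same final block, and all members of a block enter the conditions in the same way.

Given the records outside $I_b$, the remaining conditions therefore say that each $\xi_i$ with $i\in I_b$ lies in one common set. These records are independent, each with the law of $\xi$ conditioned on that set. This law is absolutely continuous with respect to the law of $\xi$, so the scores remain continuous.
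\end{proof}

\subsection{Proof of Theorem~\ref{thm:split} and Corollary~\ref{cor:optimal}}\label{app:split}

We treat arms $j=1,\ldots,K$ with positive proportions $\pi_j$ and functions $a_j(\xi)\ge0$. By monotone convergence we may assume that the $a_j$ are bounded. It suffices to consider one split. Condition on the records and assignments in the other blocks. By Lemma~\ref{lem:iid}, it remains to treat a single block of $m=k+l$ independent and identically distributed records.

Without the split, the expected product is $\prod_j(\E a_j)^{m\pi_j}$. If some $\E a_j$ is zero, the product vanishes almost surely with or without the split. Otherwise rescale so that every $\E a_j=1$. We must show that the expected product after the split is at most one.

Fix arms $w_1,\ldots,w_m$ that have the proportions $\pi_j$ both among the first $k$ positions and among the last $l$. By exchangeability, the expected product after the split is
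\[
\binom mk\,\E\Big[\prod_{i=1}^ma_{w_i}(\xi_i)\;;\;\max_{i\le k}g(\xi_i)<\min_{i>k}g(\xi_i)\Big]
=\binom mk\,\Prob\Big(\max_{i\le k}V_i<\min_{i>k}V_i\Big).
\]
Here the $V_i$ are independent, and $V_i$ has the continuous distribution function $A_{w_i}$, where $A_j(t):=\E[a_j(\xi);\,g(\xi)\le t]$. Put
\[
G(t):=\prod_jA_j(t)^{\pi_j},\qquad \overline G(t):=\prod_j\{1-A_j(t)\}^{\pi_j}.
\]
The maximum has distribution function $G^k$, and the minimum has survival function $\overline G^{\,l}$. The inequality of arithmetic and geometric means gives $G+\overline G\le1$. Since $G$ is a continuous distribution function,
\[
\binom mk\int\overline G^{\,l}\,d(G^k)\le\binom mk\int_0^1(1-u)^l\,k\,u^{k-1}\,du=1 .
\]
This proves the theorem.

For the corollary, take $a_T=e^{\lambda y/n}$ and $a_C=e^{-\lambda y/n}$. Then refinement does not increase $\E e^{\lambda(\tauhat-\tau)}$ for any real $\lambda$, which gives (b).

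Let $e_\lambda(x):=(e^{\lambda x}-1-\lambda x)/\lambda^2$ and $e_0(x):=x^2/2$. Since $\tauhat$ is unbiased, refinement does not increase $\E e_\lambda(\tauhat-\tau)$ for $\lambda\ne0$. The case $\lambda=0$ follows by a limit when the responses are bounded, and then in general by truncation in $L^2$. Every $\phi\in\mathcal L$ has the form
\[
\phi(x)=\phi(0)+\phi'(0)x+\int e_\lambda(x)\,\kappa(d\lambda).
\]
As $e_\lambda\ge0$, Tonelli's theorem gives (a).

For (c), the conditional law of $W$ given the covariates is the same under both populations, so it cancels from the likelihood ratio. The affinity thus equals $M(\D)$ when $a_T$ and $a_C$ are the $\theta$th powers of the likelihood ratios of $(X,Y_T)$ and $(X,Y_C)$. \qed

\subsection{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

We have
\[
2n\tauhat=\sum_i(Y_{T,i}-Y_{C,i})+\sum_iW_i(Y_{T,i}+Y_{C,i}).
\]
Let $\mu(x):=\E[Y_T+Y_C\mid X=x]$. For fair designs, the MSE equals $\E\{\sum_iW_i\mu(X_i)\}^2/(4n^2)$ plus a term that does not depend on the design. Under BCRD this expectation is $2n\Var\,\mu(X)$.

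Take a population for which the design beats BCRD, and keep its covariate distribution. Truncating and centering $\mu$ gives a bounded $h$ with $\E h(X)=0$ and $\E\{\sum_iW_ih(X_i)\}^2<2n\,\E h(X)^2$. Let $\mathcal T$ be the set of treated subjects. By fairness, $\E\sum_{i\in\mathcal T}h(X_i)=0$ and
\[
c:=\E\sum_{i<j,\ i,j\in\mathcal T}h(X_i)h(X_j)=\frac18\Big[\E\Big\{\sum_iW_ih(X_i)\Big\}^2-2n\,\E h(X)^2\Big]<0 .
\]
In particular $n\ge2$.

Let $\nu$ be a finitely supported signed measure of total mass zero. Let $F$ be a finitely supported distribution whose support contains that of $\nu$. For small $\epsilon$, define a population by setting $Y_C=0$ and giving $Y_T$ the conditional law $F+\epsilon h(X)\nu$. Then $\tau$ is the mean of $F$. The law of $n\tauhat$ is $F^{*n}$ under BCRD, and under our design it is
\[
F^{*n}+c\,\epsilon^2\,F^{*(n-2)}*\nu*\nu+O(\epsilon^3).
\]
Since $c<0$, the hypothesis forces $\int\phi(x/n-\tau)\,d(F^{*(n-2)}*\nu*\nu)(x)\ge0$. Let $F$ tend to the point mass at zero on a fixed finite support, and rescale $\nu$. We obtain
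\begin{equation}\label{eq:cpd}
\iint\phi(x+y)\,\nu(dx)\,\nu(dy)\ge0\qquad\text{for all such }\nu .
\end{equation}

Condition \eqref{eq:cpd} is preserved when $\phi$ is translated. So it holds for $\phi_\rho:=\phi*\rho$, where $\rho$ is any smooth symmetric density with compact support. Take $\nu=\sum_ic_i(\delta_{x_i+\epsilon}-\delta_{x_i})/\epsilon$ and let $\epsilon\to0$. This gives $\sum_{i,j}c_ic_j\phi_\rho''(x_i+x_j)\ge0$.

The Bernstein--Widder theorem \citep{Widder1934} states that a continuous $f$ on $\mathbb R$ for which the kernel $f(x+y)$ is positive semidefinite is the two-sided Laplace transform of a nonnegative measure. Hence $\phi_\rho''(x)=\int e^{\lambda x}\kappa_\rho(d\lambda)$ for some $\kappa_\rho\ge0$.

Put $\hat\rho(\lambda):=\int e^{\lambda y}\rho(y)\,dy$, which is at least one. We have $\phi_\rho''*\rho_1=\phi_{\rho_1}''*\rho$ for any two such densities. By uniqueness of Laplace transforms, $\kappa:=\kappa_\rho/\hat\rho$ does not depend on $\rho$. Its Laplace transform $f$ is finite everywhere and satisfies $f*\rho=\phi_\rho''$. Letting $\rho$ shrink to a point mass gives $\phi''=f$, so $\phi\in\mathcal L$. \qed

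\subsection{Proof of Theorem~\ref{thm:incidence} and Corollary~\ref{cor:tests}}\label{app:incidence}

As in \citet{Bai2022} and \citet{Kapelner2024}, we run a block design by pairing uniformly at random within blocks and tossing a coin in each pair. Suppose each record includes a class $\zeta_i\in\{0,1\}$, which may depend on the covariates in any way. Let $S:=\sum_i\zeta_i$, and let $D$ count the pairs whose classes differ. Note that $D$ and $S$ have the same parity.

\begin{lemma}\label{lem:discordant}
If $\psi(s,d+2)\ge\psi(s,d)$ for all feasible arguments, then refinement does not increase $\E\psi(S,D)$.
\end{lemma}

\begin{proof}
Consider one split, and condition on the other blocks and their pairings. By Lemma~\ref{lem:iid}, we may assume there is a single block of $m=k+l$ independent and identically distributed records. Condition also on the classes, with $s$ ones and $r$ zeros, and drop $s$ from the notation for $\psi$. We may assume $s,r>0$. The scores are then independent, with a continuous distribution function $F_1$ in class one and $F_0$ in class zero.

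\emph{Step 1: a line integral.} List the lower block in random order in positions $1,\ldots,k$, and the upper block in positions $k+1,\ldots,m$. Pair the positions $(1,2),(3,4),\ldots$. The classes form a word $z\in\{0,1\}^m$ with $s$ ones. Define the polynomials
\[
L_z(u,v):=\prod_{i\le k}u^{z_i}v^{1-z_i},\qquad H_z(u,v):=\prod_{j>k}(1-u)^{z_j}(1-v)^{1-z_j}.
\]
Let $\gamma$ be the path $t\mapsto(u,v)=(F_1(t),F_0(t))$ from $(0,0)$ to $(1,1)$.

There are $s!\,r!$ placements of the subjects that spell $z$. A given placement occurs when its lower scores all lie below its upper scores and both random orders agree with it. So $z$ has probability $c\int_\gamma H_z\,dL_z$, where $c:=s!\,r!/(k!\,l!)$. After the split,
\[
\E\psi(D)=\int_\gamma(\alpha\,du+\beta\,dv),\qquad \alpha\,du+\beta\,dv:=c\sum_z\psi(D(z))\,H_z\,dL_z .
\]
Along the diagonal path $u=v$ all words are equally likely, as they are without the split. The expectation without the split is thus $\int_0^1(\alpha+\beta)(v,v)\,dv$.

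\emph{Step 2: the curl.} Let $L_z^{(i)}$ and $H_z^{(j)}$ be the products with the factors at $i$ and $j$ removed. The product rule gives
\[
\partial_u\beta-\partial_v\alpha=c\sum_{i\le k<j}\ \sum_z\psi(D(z))\,(z_i-z_j)\,L_z^{(i)}H_z^{(j)} .
\]
Fix $i$ and $j$, and let $i'$ and $j'$ be their partners. Fix the letters outside these four positions. Suppose those letters contain $d$ discordant pairs and contribute the factor $\omega\ge0$. Only words with $z_i\ne z_j$ matter, so $z_{i'}+z_{j'}$ is determined by $s$.

If $z_{i'}=z_{j'}$, both choices of $(z_i,z_j)$ give $D=d+1$, and their terms cancel. Otherwise $(z_{i'},z_{j'})$ is either $(1,0)$, with factor $u(1-v)$, or $(0,1)$, with factor $v(1-u)$. The four terms add up to
\[
\omega\{u(1-v)-v(1-u)\}\{\psi(d)-\psi(d+2)\}=-\omega\,(u-v)\{\psi(d+2)-\psi(d)\}.
\]
Hence $\partial_u\beta-\partial_v\alpha=-(u-v)R(u,v)$ for a polynomial $R$ that is nonnegative on $[0,1]^2$.

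\emph{Step 3: comparison with the diagonal.} The polynomial $\Phi(u,v):=\int_v^u\alpha(x,v)\,dx$ vanishes at both ends of $\gamma$, and
\[
\alpha\,du+\beta\,dv-d\Phi=\Big\{(\alpha+\beta)(v,v)-\int_v^u(x-v)R(x,v)\,dx\Big\}\,dv .
\]
The inner integral is nonnegative whether $u\ge v$ or $u\le v$. The path $\gamma$ is continuous and nondecreasing in both coordinates. Integrating along it gives $\E\psi(D)\le\int_0^1(\alpha+\beta)(v,v)\,dv$.
\end{proof}

For $k=l=s=r=2$ this computation gives $\Prob(D=0)=\frac13+2\int(F_1-F_0)^2\,dF_0$, which is the identity of \citet{Lehmann1951}.

\paragraph{Theorem~\ref{thm:incidence}(a).} The law of the observed data is unchanged if we take $Y_T=Y_C=\zeta$. Then $\tau=0$. Given $(S,D)$, the variable $n\tauhat$ is a sum $\Sigma_D$ of $D$ independent signs. For an integer $x\ge1$ with the parity of $d$,
\[
\Prob(\Sigma_{d+2}\ge x)-\Prob(\Sigma_d\ge x)=\tfrac14\{\Prob(\Sigma_d=x-2)-\Prob(\Sigma_d=x)\}\ge0 .
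\]
So Lemma~\ref{lem:discordant} applies to $\psi(s,d)=\mathbf 1\{s=s_0\}\Prob(|\Sigma_d|\ge t)$ for all $s_0$ and $t$. The law of $S$ does not depend on the design, and the claim follows.

\paragraph{Theorem~\ref{thm:incidence}(b).} The points $(p_T(x),p_C(x))$ lie on a segment in $[0,1]^2$ along which both coordinates are nondecreasing. Write each point as a mixture of the two endpoints, and let $\zeta=1$ select the upper endpoint. We may then assume that the responses are independent of the covariates given $\zeta$.

Let $T_z$ and $C_z$ be the laws of $Y_T$ and $-Y_C$ in class $z$. Put $J:=T_1*C_0$ and $J':=T_0*C_1$, so that $J$ is stochastically larger than $J'$. Given $(S,D)$, the law of $n\tauhat$ is a convolution over the pairs. Increasing $D$ by two at fixed $S$ replaces one concordant pair of each class by two discordant pairs. It therefore replaces the factor $J*J'$ by
\[
\tfrac14(J+J')^{*2}=J*J'+\tfrac14(J-J')^{*2}.
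\]
The last term has a nonnegative integral against every convex $f$ \citep[cf.][]{Komisarski2018}. To see this, take two independent couplings $V_i\ge V_i'$ of $J$ and $J'$. The integral is
\[
\tfrac14\,\E\big[f(V_1+V_2)-f(V_1+V_2')-f(V_1'+V_2)+f(V_1'+V_2')\big]\ge0 .
\]
So Lemma~\ref{lem:discordant} applies to $\psi(S,D)=\E[\phi(\tauhat-\tau)\mid S,D]$.

\paragraph{Corollary~\ref{cor:tests}.} With equal arms, Fisher's test rejects when $|\tauhat|$ exceeds a threshold that depends on $S$ and is calibrated under BCRD. Thus (a) follows from Theorem~\ref{thm:incidence}(a).

For (b), let $\zeta$ be a fair coin that selects which distribution generates $X$. Conditioning on $S$ gives the two-sample problem. By Lemma~\ref{lem:discordant}, $D$ is stochastically no larger than under uniformly random pairing. When the two distributions are equal, the pairing is independent of the classes, so $D$ has exactly its law under random pairing. \qed

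\subsection{Distances Within Pairs}\label{app:median}

Let $d:=\lfloor\log_2n\rfloor$. In each of the first $d$ rounds, median PM splits every block. Afterwards each block contains at most two pairs.

Fix a coordinate, and consider the sum over blocks of its range. This sum is initially at most one. It does not increase in a round that splits on that coordinate, and it at most doubles in any other round. So the average distance within pairs in that coordinate is at most
\[
2\cdot2^{d-\lfloor d/p\rfloor}/n\le4n^{-1/p}.
\]
A matching that minimizes total Euclidean distance, or total squared distance, does at least as well by its own objective. Its average distance therefore also tends to zero, uniformly over covariate configurations.

For any of these matchings and any continuous $h$, uniform continuity gives $|\sum_iW_ih(X_i)|=o(n)$ uniformly. They are thus finely balanced.

\subsection{Proofs of Theorems~\ref{thm:exponent} and~\ref{thm:unique}}\label{app:ld}

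Let $h_\lambda:=\frac12\log(a_\lambda/b_\lambda)$. Define a tilted population $P_\lambda$ as follows. Reweight the law of $X$ in proportion to $\sqrt{a_\lambda b_\lambda}$. Given $X$, draw $Y_T$ and $Y_C$ independently from their conditional laws reweighted by $e^{\lambda y}/a_\lambda$ and $e^{-\lambda y}/b_\lambda$.

The treatment effect under $P_\lambda$ is $\Lambda'(\lambda)$. Under any design, the log-likelihood ratio of the observed data for $P_\lambda$ against $P$ is
\begin{equation}\label{eq:llr}
\ell_n=\sum_iW_i\{\lambda Y_i-h_\lambda(X_i)\}-n\Lambda(\lambda).
\end{equation}
Jensen's inequality gives $1/a_\lambda\le a_{-\lambda}$ and $1/b_\lambda\le b_{-\lambda}$. By H\"older's inequality, the responses and $h_\lambda(X)$ then have exponential moments of all orders under both populations.

\paragraph{Theorem~\ref{thm:exponent}(a).} We treat the upper tail, as the lower tail is symmetric. For $\lambda\ge0$ and continuous $h$,
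\[
\E[e^{n\lambda\tauhat}\mid X_1,\ldots,X_{2n},W]\le e^{\sum_iW_ih(X_i)}\prod_i\max\{a_\lambda e^{-h},b_\lambda e^{h}\}(X_i).
\]
Markov's inequality gives
\[
\Prob(\tauhat\ge s)\le\Prob\Big(\sum_iW_ih(X_i)\ge\eta n\Big)+e^{-n\lambda s+\eta n}\big(\E\max\{a_\lambda e^{-h},b_\lambda e^{h}\}\big)^{2n}.
\]
The first term decays faster than any exponential.

We claim that the last expectation can be brought arbitrarily close to $\E\sqrt{a_\lambda b_\lambda}$. If $h$ is $h_\lambda$ truncated to $[-K,K]$, the integrand is at most $\max\{a_\lambda,b_\lambda\}$ and tends to $\sqrt{a_\lambda b_\lambda}$ as $K\to\infty$. Each truncation is an almost sure limit of continuous functions bounded by $K$. Dominated convergence applies to both limits and proves the claim.

Letting $\eta\to0$ and optimizing over $\lambda\ge0$ proves \eqref{eq:attain}.

\paragraph{Theorem~\ref{thm:exponent}(b).} Choose $\lambda$ with $s_1:=\Lambda'(\lambda)>s$. By fairness and \eqref{eq:llr}, the mean of $\ell_n/n$ under $P_\lambda$ is $\lambda s_1-\Lambda(\lambda)=I(s_1)$. Its variance is bounded in $n$ by Minkowski's inequality. By Cantelli's inequality, the event $\{\ell_n/n\le I(s_1)+\epsilon\}$ has $P_\lambda$-probability bounded away from zero.

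Consistency at $P_\lambda$ implies that the intersection of this event with $\{\tilde\tau\ge s\}$ has $P_\lambda$-probability at least some $c>0$ for large $n$. Changing measure gives
\[
\Prob(\tilde\tau\ge s)\ge c\,e^{-n\{I(s_1)+\epsilon\}} .
\]
Now let $\epsilon\to0$ and $s_1\downarrow s$, using the continuity of $I$ in the interior of the range of $\Lambda'$. \qed

\paragraph{Theorem~\ref{thm:unique}(a).} Sufficiency is Theorem~\ref{thm:exponent}(a). Suppose the designs are not finely balanced but $\tilde\tau$ attains $I$ for every incidence response. Then there are a continuous $h$ with $|h|\le1$ and constants $\eta,c>0$ such that
\[
\mathcal A:=\Big\{\sum_iW_ih(X_i)\ge\eta n\Big\}
\]
has probability at least $e^{-cn}$ for infinitely many $n$.

Call the data \emph{perfect} if all treated responses are one and all control responses are zero. Let $\tilde\tau_*$ be the value that the estimator takes on perfect data with the given covariates and assignment. The population with $Y_T\equiv1$ and $Y_C\equiv0$ always produces perfect data, and it has $I(s)=\infty$ for $s<1$. So $\Prob(\tilde\tau_*\le s)$ decays faster than any exponential for each $s<1$.

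Now take $K>c/\eta$ and the population with
\[
p_T=e^{-K(1-h)},\qquad 1-p_C=e^{-K(1+h)}.
\]
Given the covariates and the assignment, its data are perfect with probability $\exp\{-2Kn+K\sum_iW_ih(X_i)\}$. For $\tau<s<1$, restricting to $\mathcal A\cap\{\tilde\tau_*>s\}$ gives
\[
\Prob(\tilde\tau\ge s)\ge\tfrac12\,e^{-n(2K+c-K\eta)}\qquad\text{for infinitely many }n .
\]
Hence $I(s)\le2K+c-K\eta$. Lower semicontinuity then gives $I(1)<2K$. On the other hand,
\[
I(1)\ge\lim_{\lambda\to\infty}\{\lambda-\Lambda(\lambda)\}=-2\log\E\sqrt{p_T(1-p_C)}=2K,
\]
which is a contradiction.

\paragraph{Theorem~\ref{thm:unique}(b).} We use $P_\lambda$ and $P_{-\lambda}$ for small $\lambda>0$. Take the two responses under $P$ to be independent given $X$; this does not affect the observed data, and both tilts then tend to $P$ in total variation. If the responses under $P$ are dependent, the same tilted marginal laws can be coupled so that this convergence still holds.

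Let $s$ be the treatment effect under $P$. The conditional variances do not both vanish, so $\Lambda'(-\lambda)<s<\Lambda'(\lambda)$.

Under BCRD, the data amount to $n$ independent couples $(X,Y_T,X',Y_C')$, each made of one treated and one control subject. Let $Q$ and $Q_\pm$ be the laws of a couple under $P$ and $P_{\pm\lambda}$. By \eqref{eq:llr},
\[
\ell_\pm:=\log\frac{dQ}{dQ_\pm}=\mp\lambda(Y_T-Y_C')+h_{\pm\lambda}(X)-h_{\pm\lambda}(X')+\Lambda(\pm\lambda).
\]
The function $\Lambda$ belonging to $P_{\pm\lambda}$ is $\Lambda(\cdot\pm\lambda)-\Lambda(\pm\lambda)$. The exponents of these two populations therefore satisfy
\[
I_\pm(s)=\Lambda(\pm\lambda)\mp\lambda s=\E_Q\ell_\pm .
\]
Since the responses are bounded, uniformly in the covariates we have
\[
h_\lambda+h_{-\lambda}=\tfrac12\lambda^2\{\Var(Y_T\mid X)-\Var(Y_C\mid X)\}+O(\lambda^4).
\]
This function is not constant when $\lambda$ is small.

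It follows that the centered versions of $\ell_+$ and $\ell_-$ are linearly independent. Indeed, suppose $c_+\ell_++c_-\ell_-$ is constant. Its conditional variance given $(X,X')$ forces $c_+=c_-$, and the last display then forces both to be zero. So there is a bounded $f$ with $\E_Qf=0$ and $\E_Q[f\ell_\pm]<0$ for both signs.

Let $dQ':=(1+\epsilon f)\,dQ$. For small $\epsilon>0$ and both signs, the Kullback--Leibler divergences satisfy
\[
\mathrm{KL}(Q'\,\|\,Q_\pm)=I_\pm(s)+\epsilon\,\E_Q[f\ell_\pm]+O(\epsilon^2)<I_\pm(s).
\]
When the couples are drawn from $Q'$, one of the events $\{\tilde\tau\le s\}$ and $\{\tilde\tau\ge s\}$ has probability at least $1/2$ for infinitely many $n$. Suppose it is the first. The law of large numbers and a change of measure show that its probability under $P_\lambda$ is at least $\exp\{-n\,\mathrm{KL}(Q'\|Q_+)-o(n)\}$ along those $n$. So $I$ is not attained at $P_\lambda$. If it is the second event, the same argument applies to $P_{-\lambda}$. \qed

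\end{document}
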